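# Operator Approach for Minimal Investment Risk with Return-Dependent Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica formula for the minimal investment risk with cost treats the costs as independent of the realized returns. We study how far this hypothesis can be relaxed. The market has $N$ assets and $\alpha N$ periods with $\alpha>1$, the standardized returns are i.i.d. and sub-Gaussian, and the squared costs are uniformly integrable. Each cost is a function of at most $\theta N$ return histories, and each history enters at most $\theta N$ costs. If $\theta\to0$, the functions may otherwise be arbitrary, and the formula acquires one explicit nonnegative term whose exact range we find. For fixed $\theta>0$, provided that a typical history has vanishing influence on a typical cost, we prove an explicit lower bound on the averaged minimum that holds for every dependence network. A market of equal sectors attains the bound whenever $1/\theta$ is an integer. The bound lies below the replica value by order $\sqrt\theta$.

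*Keywords:* mean-variance model, investment risk with cost, investment concentration, Wishart matrix, Efron–Stein decomposition

## 1. Introduction

Portfolio optimization, which began with Markowitz [1], becomes a problem with quenched disorder when the risk is measured on a finite sample of returns. Ciliberti and Mézard used replicas to treat the absolute deviation model [2]. For the mean-variance model, Shinzato obtained the minimal risk of assets with unequal variances [3] and the minimal risk at a prescribed investment concentration [4]. Kondor *et al.* added an asymmetric $\ell_1$ penalty [5]. In Ref. [6], Shinzato charged a cost $c_i$ per unit of asset $i$ and derived the minimal investment risk with cost per asset,
$$
\varepsilon_0=\frac{\alpha-1}{2m}+\eta\bar c-\frac{\eta^2mV_c}{2(\alpha-1)}. \tag{1}
$$
Here $\alpha$ is the period ratio, $\eta$ is the cost tolerance, and $m=\langle v^{-1}\rangle$ is the mean inverse variance. The numbers $\bar c$ and $V_c$ are the mean and variance of the costs under the weights $v_i^{-1}$.

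Equation (1) is a statement about quadratic forms of an inverse Wishart matrix. Bai *et al.* [7] and Bloemendal *et al.* [8] established the behavior of such forms for vectors independent of the matrix. Bartlett *et al.* [9] and Patil and Du [10] analyzed regression with a nonlinear response. In the present language, their setting is one in which each cost is obtained from that asset's own history by a common rule, and we claim no novelty for this special case.

Prices and spreads, however, respond to the realized returns of related assets as well. Reference [6] lets $c_i$ be correlated with the population variance, but not with the sample. The results above do not cover costs that depend on many overlapping sets of histories.

We therefore let each cost depend on up to $\theta N$ histories and each history enter up to $\theta N$ costs. Under the assumptions of Section 2 on returns and on the integrability of costs, we prove three results.

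* For $\theta=0$, that is, for $o(N)$ histories, no regularity of the cost rule is needed. The minimum is (1) plus an explicit nonnegative term, and we also obtain the investment concentration (Theorem 1).
* For every $\theta\in[0,1]$ and every rule in which a typical history has vanishing influence, the averaged minimum is asymptotically at least
$$
\varepsilon_\theta=\eta\bar c+\min_{u\in\mathbb R}\left\{\frac{\alpha-1}{2m}\cosh^2(u-\beta)-\eta\sqrt{V_c}\,\sinh u\right\},\qquad \tanh\beta=\sqrt{\frac\theta\alpha} \tag{2}
$$
(Theorem 2). At $\theta=0$ this is (1).
* When $1/\theta$ is an integer, disjoint sectors attain (2) (Theorem 3). In particular, $o(N)$ is the exact range of dependence over which (1) remains a lower bound.

The proofs write the return matrix in terms of two isometries. This imitates the Fock space models of free probability [11], and Jones and Pesenti developed a related calculus for polynomial iterations [12]. Here the isometries are built from conditional expectations, so they act on non-polynomial functions and keep track of which histories a function uses.

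Section 2 formulates the model and Section 3 reduces it to quadratic forms. Section 4 constructs the operators and proves the lower bound. Section 5 attains the bound and Section 6 concludes. The appendix proves Theorem 1.

## 2. Model Setting

There are $N$ assets and $p$ periods, with $p/N\to\alpha>1$. The centered return of asset $i$ in period $\mu$ is $x_{i\mu}=\sqrt{v_i}\,\xi_{i\mu}$. The $\xi_{i\mu}$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. The variances $v_i$ are deterministic, lie in a fixed compact subset of $(0,\infty)$, and satisfy $N^{-1}\sum_iv_i^{-1}\to m$.

We call $\xi_i\in\mathbb R^p$, or equivalently $x_i$, the *history* of asset $i$. Let $E_j$ denote integration over $\xi_j$ alone, and put $D_j=1-E_j$.

For $\eta>0$ and $J_{ij}=x_i\cdot x_j/N$, the minimal investment risk with cost per asset is
$$
\varepsilon(N)=\frac1N\min\left\{\frac12w\cdot Jw+\eta\,c\cdot w\ :\ \sum_iw_i=N\right\}.
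$$
The investment concentration of the minimizer is $q_w=N^{-1}\sum_iw_i^2$.

We use the following conditions on the costs.

**(A1)** Each $c_i$ is a measurable function of $(\xi_j)_{j\in S_i}$, where $S_i$ is a deterministic set. Each $S_i$ has at most $\theta_NN$ elements, each $j$ lies in at most $\theta_NN$ of the sets, and $\theta_N\to\theta\in[0,1]$.

**(A2)** The variables $c_i^2$ are uniformly integrable over $i$ and $N$, and
$$
\frac1N\sum_i\frac{Ec_i}{v_i}\to m\bar c,\qquad \frac1N\sum_i\frac{E(c_i-\bar c)^2}{v_i}\to mV_c>0 .
$$

**(A3)** $N^{-2}\sum_{i,j}E(D_jc_i)^2\to0$.

The functions may vary with $i$ and $N$. Condition (A3) says that resampling one randomly chosen history changes a randomly chosen cost by $o(1)$ in mean square. It is automatic when $\theta=0$, because $\sum_jE(D_jc_i)^2\le|S_i|\,Ec_i^2$.

Put $Y=(\xi_{i\mu}/\sqrt N)$ and $W=YY^{\rm T}$. By the bounds on extreme singular values of sub-Gaussian matrices [13], there are $a_0,a_1>0$ such that, for large $N$, the event
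$$
\mathcal G=\{a_0I\le W\le a_0^{-1}I\}\qquad\text{satisfies}\qquad \Pr(\mathcal G^c)\le e^{-a_1N}. \tag{3}
$$
Configuration averages are taken conditionally on $\mathcal G$. Some convention is needed, since for discrete returns $J$ can be singular.

## 3. Lagrange Multiplier Method

Set $z_i=\sqrt{v_i/N}\,w_i$, $\hat e_i=(Nv_i)^{-1/2}$ and $\hat c_i=c_i\hat e_i$. Then $\varepsilon(N)$ is the minimum of $\frac12z\cdot Wz+\eta\,\hat c\cdot z$ subject to $\hat e\cdot z=1$. Take any multiplier $\kappa$ and put $b=\kappa\hat e-\eta\hat c$. Completing the square gives, on $\mathcal G$,
$$
\varepsilon(N)=\kappa-\frac12\,b\cdot W^{-1}b+\frac{(1-\hat e\cdot W^{-1}b)^2}{2\,\hat e\cdot W^{-1}\hat e}. \tag{4}
$$
The optimal $z$ is $W^{-1}b$ for the value of $\kappa$ at which the last term vanishes. The difficulty is that $b$ now depends on $W$.

## 4. Operator Analysis

We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=E|f|^2$.

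Every square-integrable function has an orthogonal Efron–Stein decomposition $f=\sum_Rf_R$ over sets $R$ of assets [14]. The component $f_R$ depends only on the histories in $R$ and is killed by $E_j$ for each $j\in R$. It is a signed sum of $2^{|R|}$ conditional expectations of $f$. The *degree* of $f$ is the largest $|R|$ with $f_R\ne0$, and
$$
\sum_j\|D_jf\|^2=\sum_R|R|\,\|f_R\|^2. \tag{5}
$$

Call a sequence of random vectors, indexed by $N$, *tame* if it has bounded norm, has degree $o(N)$, and satisfies $E|f|^q\le e^{o(N)}$ for each fixed $q$. There are $e^{o(N)}$ sets of size $o(N)$, so discarding any collection of components preserves tameness. By Hölder's inequality, exponentially unlikely events contribute $o(1)$ to the moments of a tame sequence.

To turn asymptotic identities into exact ones, fix a free ultrafilter on the integers and take limits along it. It suffices to prove our limit statements for every such ultrafilter. Norm-bounded sequences modulo null sequences form a Hilbert space with inner product $\langle f,g\rangle=\lim E\,f\cdot g$. Let $\mathbb H$ and $\mathbb H'$ be the closures of the tame sequences with values in $\mathbb R^N$ and $\mathbb R^p$, respectively.

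Multiplication by $Y$ or $Y^{\rm T}$ raises the degree by at most one. By (3), both preserve tameness and define bounded, mutually adjoint operators between $\mathbb H$ and $\mathbb H'$. Moreover, $W\ge a_0$ on $\mathbb H$, and its inverse there is multiplication by $1_{\mathcal G}W^{-1}$.

Call $b$ *local* if each $b_i$ depends only on the histories in $S_i$.

**Lemma 1.** *If the variables $Nb_i^2$ are uniformly integrable and $\sum_j\|D_jb\|^2=o(N)$, then $b\in\mathbb H$. If $b$ is also local, it has a tame local representative. Under (A1)–(A3), this applies to $\hat c$.*

*Proof.* Clip each $b_i$ to $[-1,1]$. This changes $b$ by $o(1)$ in norm, so $\sum_j\|D_jb\|^2$ remains $o(N)$. Choose $d=o(N)$ such that this sum is $o(d)$, and discard the components with $|R|>d$. By (5), the change is again $o(1)$. The result is bounded by $e^{o(N)}$, and both steps preserve locality. ∎

For $f$ with values in $\mathbb R^N$ and $y$ with values in $\mathbb R^p$, define
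$$
(By)_i=\frac{\xi_i\cdot E_iy}{\sqrt N},\qquad B^*f=\frac1{\sqrt N}\sum_iE_i(\xi_if_i),\qquad Uf=\frac1{\sqrt{\alpha N}}\sum_iD_i(\xi_if_i).
$$
Then $B^*$ is the adjoint of $B$, and for every $N$,
$$
Y^{\rm T}=\sqrt\alpha\,U+B^*,\qquad N\|(By)_i\|^2=\|E_iy\|^2\le\|y\|^2,\qquad |E_i(\xi_if_i)|^2\le E_if_i^2. \tag{6}
$$
The last relation is Bessel's inequality. Thus $B$ is a contraction. The operators $B$, $U$ and their adjoints preserve tameness and extend to bounded operators between $\mathbb H$ and $\mathbb H'$.

**Lemma 2.** *For deterministic diagonal matrices $\Lambda$ with bounded entries, $B^*\Lambda B=\lim N^{-1}{\rm Tr}\,\Lambda$ on $\mathbb H'$. For every tame $f$, we have $\|Uf\|^2-\|f\|^2\to0$. In particular, $B$ and $U$ are isometries.*

*Proof.* We have $B^*\Lambda By=N^{-1}\sum_i\Lambda_{ii}E_iy$. For tame $y$, (5) gives $N^{-1}\sum_i\|D_iy\|^2\to0$, which proves the first claim.

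Let $f$ be tame of degree $d$. For nonempty $R$, define $f^R_i=(f_i)_R+(f_i)_{R\setminus\{i\}}$ if $i\in R$, and $f_i^R=0$ otherwise. Then $\|f\|^2=\sum_R\|f^R\|^2$, and only sets with $|R|\le d+1$ occur. The vector $D_i(\xi_if^R_i)$ depends only on the histories in $R$ and is killed by every $E_j$ with $j\in R$. Hence
$$
\sqrt\alpha\,(Uf)_R=Y^{\rm T}f^R-\frac1{\sqrt N}\sum_{i\in R}E_i(\xi_if_i^R). \tag{7}
$$
By (6) and Cauchy–Schwarz, the last term has squared norm at most $(d+1)\|f^R\|^2/N$. Its sum over $R$ is $o(1)$.

Fix $\delta>0$. For a fixed unit vector $s$, Bernstein's inequality shows that $|s\cdot Ws-\alpha|>\delta/2$ has exponentially small probability. Take a union bound over $1/4$-nets of the unit spheres supported on the sets $R$. These nets contain $e^{o(N)}$ points in total. Outside an exponentially unlikely event, every principal submatrix of $W-\alpha I$ of size at most $d+1$ therefore has norm at most $\delta$.

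By tameness and Hölder's inequality, the exceptional event contributes $o(1)$ even after summation over $R$. Consequently,
$$
\Big|\sum_R\|Y^{\rm T}f^R\|^2-\alpha\|f\|^2\Big|\le\delta\|f\|^2+o(1).
$$
The components (7) are orthogonal and $\delta$ is arbitrary, so the second claim follows. ∎

Put $L=BU$, an isometry of $\mathbb H$, and $r=\alpha^{-1/2}$. Since $UU^*\le1$, (6) gives
$$
W=\alpha+\sqrt\alpha\,(L+L^*)+BB^*\ \ge\ (\sqrt\alpha+L)(\sqrt\alpha+L^*). \tag{8}
$$
Invert this inequality, expand the two Neumann series, and use $L^*L=1$. The result is
$$
W^{-1}\le\frac1{\alpha-1}\Big[1+\sum_{k\ge1}(-r)^k\big(L^k+L^{*k}\big)\Big]. \tag{9}
$$

The network enters through the next lemma. Let $P$ be the orthogonal projection onto local vectors, which conditions coordinate $j$ on the histories in $S_j$. Let $1_S$ be the projection onto the coordinates in $S$.

**Lemma 3.** *Under (A1), $\|PL^kf\|^2\le\theta^k\|f\|^2+o(1)$ for every tame $f$ and fixed $k\ge1$.*

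*Proof.* Expand $(L^kf)_j$ as a sum over the indices $l_1,\dots,l_k$ used by the $k$ factors $U$. Each term is killed by every $E_{l_n}$. This is true immediately after $D_{l_n}$ is applied. Later operations with a different index commute with $E_{l_n}$. If the index $l_n$ recurs, the first operation carrying it is the $E_{l_n}$ in a factor $B$, and the term vanishes.

Conditioning on the histories in $S_j$ thus removes every term with some $l_n\notin S_j$. Hence
$$
\|(PL^kf)_j\|\le\big\|\big((L1_{S_j})^kf\big)_j\big\|.
$$
For tame $h$, (6) and Lemma 2 give
$$
N\|(Lh)_j\|^2\le\|h\|^2+o(1),\qquad \|1_{S_j}Lh\|^2\le\theta\|h\|^2+o(1).
$$
Using the first bound once and the second $k-1$ times yields
$$
N\|(PL^kf)_j\|^2\le\theta^{k-1}\|1_{S_j}f\|^2+o(1).
$$
This holds along every sequence of indices $j=j_N$, so the error is uniform in $j$. Now sum over $j$ and use $\sum_j\|1_{S_j}f\|^2\le\theta_NN\|f\|^2$. ∎

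We can now state the two main results. The first is proved in the appendix.

**Theorem 1.** *Assume (A1) with $\theta=0$ and (A2), and put $a=N^{-1}\sum_iv_i^{-1}E[c_ix_i]\in\mathbb R^p$. Then*
$$
\varepsilon(N)-\varepsilon_0-\frac{\eta^2|a|^2}{2\alpha(\alpha-1)}\to0\quad\text{in probability}, \tag{10}
$$
*and*
$$
E[q_w\mid\mathcal G]=\frac1N\sum_i\Big(\frac1{v_i^2}+\frac m{(\alpha-1)v_i}\Big)E\Big(\frac1m-\frac{\eta\,(c_i-\bar c-a\cdot x_i/\alpha)}{\alpha-1}\Big)^2+o(1). \tag{11}
$$
*The possible limits of $|a|^2$ are exactly the points of $[0,mV_c]$.*

**Theorem 2.** *Under (A1)–(A3), $\liminf_NE[\varepsilon(N)\mid\mathcal G]\ge\varepsilon_\theta$, where $\varepsilon_\theta$ is given by (2).*

*Proof.* Put $\rho=\sqrt{\theta/\alpha}=\tanh\beta$. The minimum in (2) is attained, and a minimizer $u$ satisfies
$$
\frac{\alpha-1}m\sinh(u-\beta)\cosh(u-\beta)=\eta\sqrt{V_c}\cosh u. \tag{12}
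$$
Hence $u>\beta$. Define
$$
t=\tanh u\in(\rho,1),\qquad \lambda=\frac{1-\rho^2}{1-\rho t},\qquad s=\frac{\alpha-1}{\lambda\sqrt m},\qquad \kappa=\eta\bar c+\frac s{\sqrt m}.
$$
Let $b$ be a tame local representative of $\kappa\hat e-\eta\hat c$. By (A2),
$$
\langle b,\hat e\rangle=s\sqrt m,\qquad \langle b,b\rangle=s^2+\eta^2mV_c .
$$

Give the component $(f_i)_R$ the *grade* $|R\setminus\{i\}|$. The operator $U$ sends grade $n$ to components on sets of size $n+1$, and $B$ sends these to grade $n+1$. Thus $L$ raises the grade by exactly one, while $P$ preserves it. Let $b^{(n)}$ be the part of $b$ of grade $n$, and let $\tau_n=\|b^{(n)}\|$ at finite $N$. Since $\hat e$ has grade zero, $\lim\tau_0\ge s$.

Fix $k\ge1$ and put $\delta_n=(\|PL^kb^{(n)}\|-\theta^{k/2}\tau_n)_+$. Apply Lemma 3 to the sum of those $b^{(n)}$ with $\delta_n>0$. Orthogonality of the grades gives
$$
\sum_n\delta_n^2\le\sum_{n:\delta_n>0}\big(\|PL^kb^{(n)}\|^2-\theta^k\tau_n^2\big)\le o(1).
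$$
Since $Pb=b$, it follows that
$$
|E\,b\cdot L^kb|\le\theta^{k/2}\sum_n\tau_n\tau_{n+k}+o(1).
$$
Insert this in (9). The resulting series in $k$ converges uniformly in $N$, so
$$
(\alpha-1)\langle b,W^{-1}b\rangle\le\lim\sum_{n,n'\ge0}\rho^{|n-n'|}\tau_n\tau_{n'}. \tag{13}
$$

Let $\pi_0=1$ and $\pi_n=t^n-\rho t^{n-1}>0$ for $n\ge1$. Then
$$
\sum_{n'\ge0}\rho^{|n-n'|}\pi_{n'}=t^n+t^n\frac{\rho(t-\rho)}{1-\rho t}=\lambda t^n, \tag{14}
$$
because the terms with $n'\le n$ telescope and the others form a geometric series. The inequality $2\tau_n\tau_{n'}\le\tau_n^2\pi_{n'}/\pi_n+\tau_{n'}^2\pi_n/\pi_{n'}$ now bounds the double sum in (13) by
$$
\lambda\Big[\tau_0^2+\frac t{t-\rho}\sum_{n\ge1}\tau_n^2\Big].
$$
As $t/(t-\rho)\ge1$ and $\lim\tau_0\ge s$, we obtain
$$
(\alpha-1)\langle b,W^{-1}b\rangle\le\lambda\Big[s^2+\frac t{t-\rho}\,\eta^2mV_c\Big]. \tag{15}
$$

Dropping the last term of (4) gives
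$$
\lim E[\varepsilon(N)\mid\mathcal G]\ge\eta\bar c+\frac{\alpha-1}{2\lambda m}-\frac{\lambda t}{t-\rho}\,\frac{\eta^2mV_c}{2(\alpha-1)}. \tag{16}
$$
To evaluate the right side, note that
$$
\frac1\lambda=\cosh^2(u-\beta)-t\sinh(u-\beta)\cosh(u-\beta),\qquad
\frac{\lambda t}{t-\rho}=\frac{\sinh u\cosh u}{\sinh(u-\beta)\cosh(u-\beta)}.
$$
By (12), the second term of (16) equals $\frac{\alpha-1}{2m}\cosh^2(u-\beta)-\frac12\eta\sqrt{V_c}\sinh u$. The third equals $-\frac12\eta\sqrt{V_c}\sinh u$. The right side of (16) is therefore $\varepsilon_\theta$. ∎

Before attaining this bound, we compare the theorems with earlier formulas.

First, deterministic costs have $a=0$, and (10) and (11) then reduce to the two formulas of Ref. [6]. At the other extreme, $|a|^2=mV_c$, the last term of (1) becomes $-\eta^2mV_c/(2\alpha)$. This is the corresponding term of the annealed value $\varepsilon^{\rm OR}$ in Ref. [6]. Dependence on $o(N)$ histories can thus place this term anywhere between its quenched and annealed values, and nowhere else.

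Next, for $\theta=1$ and $u\ge0$,
$$
(\alpha-1)\cosh^2(u-\beta)=\big(\sqrt{\alpha q}-\sqrt{q-1}\big)^2,\qquad q=\cosh^2u .
$$
For unit variances, this is twice the minimal risk at concentration $q$ found in Ref. [4].

Lastly, shifting $u$ by $\beta$ in (2) shows that $\varepsilon_\theta$ is strictly decreasing in $\theta$. Differentiating in $\beta$ at zero gives
$$
\varepsilon_\theta=\varepsilon_0-\eta\sqrt{\frac{\theta V_c}\alpha}\,\sqrt{1+\frac{\eta^2m^2V_c}{(\alpha-1)^2}}+O(\theta). \tag{17}
$$
This correction is of first order in $\eta$, whereas the dispersion of the costs enters (1) only at second order.

## 5. Sector Markets

**Theorem 3.** *Let $\theta=1/K$ for a positive integer $K$, and let $\bar c$ and $V_c>0$ be given. In every market of Section 2, there are costs satisfying (A1)–(A3) for which $E[\varepsilon(N)\mid\mathcal G]\to\varepsilon_\theta$.*

*Proof.* We retain $u,t,\lambda,s,\kappa$ and $\pi_n$ from the preceding proof.

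**Step 1. (Construction)** Divide the assets into $K$ sectors whose sizes differ by at most one, and let $S_i$ be the sector containing $i$. With sums over sectors $S$, define
$$
f_0=\hat e,\qquad f_{n+1}=\theta^{-1/2}\sum_S1_SL1_Sf_n .
$$
Each $f_n$ is tame, local, and of grade $n$. Lemma 2 gives $B^*1_SB=\theta$, and hence
$$
\langle f_n,f_{n'}\rangle=m\,\delta_{nn'},\qquad B^*f_0=0,\qquad B^*f_{n+1}=\sqrt\theta\,Uf_n. \tag{18}
$$
By (6), $N\|(f_n)_i\|^2\le m/\theta+o(1)$ uniformly in $i$ for each fixed $n\ge1$. Choose $M_N\to\infty$ so slowly that $M_N=o(N)$ and $N\|(f_n)_i\|^2\le2m/\theta$ for $1\le n\le M_N$. Define the costs by
$$
\hat c=\bar c\,\hat e-\frac{\sqrt{V_c}}{\sinh u}\sum_{n=1}^{M_N}(-t)^nf_n. \tag{19}
$$

**Step 2. (Admissibility)** Condition (A1) holds by construction, and (A3) holds because the degree is at most $M_N+1$. The limits in (A2) follow from (18) and $\sum_{n\ge1}t^{2n}=\sinh^2u$.

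The tails of the series for $c_i$ are uniformly small in $L^2$. Uniform integrability will therefore follow if $\max_iN^2E(f_n)_i^4$ is bounded for each fixed $n$.

Suppose a tame $f$ has this property. Then $E|f|^4$ is bounded, and so is $E|Y^{\rm T}f|^4$ by (3). Also $|B^*f|^2\le\sum_iE_if_i^2$ by (6), so $E|B^*f|^4$ is bounded. Hence $E|Uf|^4$ is bounded. Since $E_iUf$ is independent of $\xi_i$,
$$
N^2E(Lf)_i^4=E(\xi_i\cdot E_iUf)^4\le C\,E|Uf|^4 .
$$
The property thus passes from $f$ to $Lf$, and induction on $n$ completes the check.

**Step 3. (Equality in (15))** Let $\mathbb K$ be the closed span of the vectors $L^kf_n$ with $k,n\ge0$. By (18), $L^*f_0=0$ and $L^*f_{n+1}=\sqrt\theta f_n$. So $\mathbb K$ is invariant under $L$ and $L^*$.

Moreover, $B^*$ maps $\mathbb K$ into the range of $U$, so $BB^*=LL^*$ on $\mathbb K$. Both (8) and (9) are therefore equalities on $\mathbb K$, and
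$$
\langle f_n,W^{-1}f_{n'}\rangle=\frac m{\alpha-1}(-\rho)^{|n-n'|}.
$$
Equations (12) and (19) give, in $\mathbb H$,
$$
b=\kappa\hat e-\eta\hat c=\frac s{\sqrt m}\sum_{n\ge0}(-1)^n\pi_nf_n .
$$
By (14), equality holds in (15), and $\langle\hat e,W^{-1}b\rangle=s\sqrt m\,\lambda/(\alpha-1)=1$.

**Step 4. (Budget constraint)** Apply Lemma 4 of the appendix to the deterministic vectors $1_S\hat e$. It shows that $\hat e\cdot1_SBy\to0$ in $L^1$ for every $y\in\mathbb H'$. Every generator of $\mathbb K$ other than $f_0$ is a sum of vectors of the form $1_SBy$. Hence $\hat e\cdot g\to\langle\hat e,g\rangle$ in $L^1$ for all $g\in\mathbb K$.

In particular, $\hat e\cdot W^{-1}b\to1$ in probability. On $\mathcal G$, the last term of (4) is at most $C(1+|\hat c|^2)$, which is uniformly integrable. Its average therefore tends to zero, and (16) is an equality. ∎

The leading random term of (19) charges each asset according to its realized covariance with an index of the other assets in its sector.

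The effect can be substantial. Take $\alpha=3$, $m=1$, $\bar c=0$ and $\eta^2V_c=1$. Equation (1) gives $3/4$, and the rules of Theorem 1 fill the interval $[3/4,\,5/6]$. With ten sectors, (2) gives approximately $0.53$.

## 6. Conclusion

We have examined the minimal investment risk with cost when the costs are functions of the returns. In the model of Section 2, the formula of Ref. [6] is an attained lower bound for all cost rules on networks of degree $o(N)$. It is exact for such a rule precisely when the averaged cost-return covariance $a$ tends to zero in norm.

For any fixed $\theta>0$, the formula is no longer a lower bound, as Theorem 3 with $K\ge1/\theta$ shows. Under the influence condition (A3), it is replaced by (2). For $\theta=1/K$, no network of overlapping dependencies gives a lower average than disjoint sectors do.

Three questions remain open. We do not know whether (A3) can be removed when $\theta>0$. We have not determined the best bound when $1/\theta$ is not an integer. Finally, Theorem 2 concerns the configuration average, and a version holding with high probability would be of interest.

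## Appendix: Moments

Call $b$ *sparse* if the variables $Nb_i^2$ are uniformly integrable and $b$ is local for some family of sets satisfying (A1) with $\theta=0$. By Lemma 1, sparse vectors belong to $\mathbb H$. Put $a_b=E[B^*b]$, a deterministic vector. Write $Z\simeq Z'$ if $\lim E|Z-Z'|=0$.

We use the following counting bound, which is the argument behind the variance drop lemma [15]. If each set $R$ carries a nonzero component in at most $k$ of the variables $Z_i$, then Cauchy–Schwarz on each component gives
$$
\Big\|\sum_iZ_i\Big\|^2\le k\sum_i\|Z_i\|^2. \tag{20}
$$

**Lemma 4.** *Let $b,b'$ be sparse, $g\in\mathbb H$ and $y\in\mathbb H'$. Then $B^*b=a_b$, $L^*b=0$, and*
$$
b\cdot By\simeq a_b\cdot y,\qquad b\cdot Lg\simeq0,\qquad b\cdot b'\simeq\langle b,b'\rangle .
$$

*Proof.* A nonempty $R$ is contained in only $o(N)$ of the sets on which the $b_i$ depend. Apply (20) to the centered summands of $B^*b$ and use (6). This gives $B^*b=a_b$. Every $Uf$ has mean zero, so $U^*a_b=0$ and hence $L^*b=0$.

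We next show that
$$
\sum_iD_i(b_ig_i)\simeq0. \tag{21}
$$
The left side has $L^1$ norm at most $2\|b\|\|g\|$. By approximation, we may thus assume that $g$ is tame and $|b_i|\le M/\sqrt N$ for a constant $M$. Each summand then has degree at most some $d=o(N)$, and the set $R$ occurs only in summands with $i\in R$. By (20), the squared norm of the sum is at most $dM^2\|g\|^2/N\to0$.

For tame $y$, (21) with $g=By$ yields
$$
b\cdot By\simeq\frac1{\sqrt N}\sum_iE_i(\xi_ib_i)\cdot E_iy .
$$
Replacing $E_iy$ by $y$ changes this in $L^1$ by at most $\|b\|\,(N^{-1}\sum_i\|D_iy\|^2)^{1/2}\to0$. Thus $b\cdot By\simeq(B^*b)\cdot y\simeq a_b\cdot y$, and continuity extends this to all $y\in\mathbb H'$.

The vector $Ya_b$ is sparse. Applying (21) to it gives
$$
b\cdot Lg\simeq a_b\cdot Ug=r\sum_iD_i\big((Ya_b)_i\,g_i\big)\simeq0 .
$$
For the last claim, clip $b_i$ and $b_i'$ at $\pm M/\sqrt N$. By (20), the variance of $\sum_ib_ib_i'$ is then at most $o(N)\,M^4/N\to0$. ∎

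*Proof of Theorem 1.* For sparse $b$, put
$$
h=\frac{b-Ba_b/\alpha}{\alpha-1},\qquad z=(1+rL)^{-1}h .
$$
The vector $h$ is sparse, because $Ba_b=Ya_b$. Since $B^*h=a_b/\alpha$ and $z=h-rLz$, we have $B^*z=a_b/\alpha-rUz$. By (6),
$$
Y^{\rm T}z=(\sqrt\alpha-r)Uz+\frac{a_b}\alpha .
$$
Applying $Y=\sqrt\alpha\,U^*+B$ gives
$$
Wz=(\alpha-1)(1+rL)z+\frac{Ba_b}\alpha=b .
$$
Thus $W^{-1}b=h-rLz$. For sparse $b'$, Lemma 4 now gives
$$
1_{\mathcal G}\,b'\cdot W^{-1}b\simeq\frac{\langle b',b\rangle}{\alpha-1}-\frac{a_{b'}\cdot a_b}{\alpha(\alpha-1)} .
$$
We have $a_{\hat e}=0$ and $a_{\hat c}=a$. Up to terms vanishing in probability, the three moments are therefore
$$
\hat e\cdot W^{-1}\hat e=\frac m{\alpha-1},\qquad
\hat e\cdot W^{-1}\hat c=\frac{m\bar c}{\alpha-1},\qquad
\hat c\cdot W^{-1}\hat c=\frac{m(V_c+\bar c^2)}{\alpha-1}-\frac{|a|^2}{\alpha(\alpha-1)} .
$$
Substituting them in (4) with $\kappa=0$ proves (10).

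The same moments show that the optimal multiplier tends in probability to $\kappa=(\alpha-1)/m+\eta\bar c$. On $\mathcal G$ it is bounded by $C(1+|\hat c|)$, so the convergence also holds in $L^2$ on that event. The optimal portfolio is thus represented by the above $z$ with $b=\kappa\hat e-\eta\hat c$.

Let $\Lambda={\rm diag}(v_i^{-1})$, so that $q_w=z\cdot\Lambda z$. Lemma 4 gives $L^*h=L^*\Lambda h=0$, and Lemma 2 gives $L^*\Lambda L=m$. From $z=h-rLz$ we obtain
$$
\langle z,z\rangle=\frac{\langle h,h\rangle}{1-r^2},\qquad
\langle z,\Lambda z\rangle=\langle h,\Lambda h\rangle+\frac m{\alpha-1}\langle h,h\rangle .
$$
The second identity is (11).

Finally, $a=E[B^*(\hat c-\bar c\,\hat e)]$ and $B^*$ is a contraction, so $\limsup|a|^2\le mV_c$. For any angle $\varphi$, the rule
$$
c_i=\bar c+\sqrt{mV_cv_i}\,\big(\xi_{i1}\cos\varphi+\xi_{i2}\xi_{i3}\sin\varphi\big)
$$
satisfies (A1) with $\theta=0$ and (A2), and has $|a|^2=mV_c\cos^2\varphi$. ∎

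## References

1. H. Markowitz, J. Finance **7**, 77 (1952).
2. S. Ciliberti and M. Mézard, *Risk minimization through portfolio replication*, arXiv:physics/0608035.
3. T. Shinzato, Phys. Rev. E **94**, 062102 (2016).
4. T. Shinzato, J. Stat. Mech. 023301 (2017).
5. I. Kondor, G. Papp, and F. Caccioli, *Analytic approach to variance optimization under an $\ell_1$ constraint*, arXiv:1709.08755.
6. T. Shinzato, *Replica approach for minimal investment risk with cost*, arXiv:1802.03322.
7. Z. D. Bai, B. Q. Miao, and G. M. Pan, Ann. Probab. **35**, 1532 (2007).
8. A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, Electron. J. Probab. **19**, no. 33 (2014).
9. P. L. Bartlett, A. Montanari, and A. Rakhlin, Acta Numerica **30**, 87 (2021).
10. P. Patil and J.-H. Du, *Generalized equivalences between subsampling and ridge regularization*, NeurIPS (2023).
11. D. V. Voiculescu, K. J. Dykema, and A. Nica, *Free Random Variables* (AMS, 1992).
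12. C. Jones and L. Pesenti, *Fourier analysis of iterative algorithms*, arXiv:2404.07881.
13. M. Rudelson and R. Vershynin, Comm. Pure Appl. Math. **62**, 1707 (2009).
14. B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981).
15. M. Madiman and A. Barron, IEEE Trans. Inf. Theory **53**, 2317 (2007).
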